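\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Communication Lower Bound for Direct Convolution by Double Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Off-chip communication is a major cost in convolution accelerators. Chen, Han, and Wang showed that, in the red-blue pebble game, the direct evaluation of a convolutional layer with $N$ multiplications needs $\Omega(N/\sqrt{RS})$ off-chip transfers. Here $S$ is the on-chip capacity and $R$ is the largest number of sliding windows that share an input. This paper proves their theorem by counting one set of pairs in two ways. The proof does not partition the computation, and it uses neither the Loomis--Whitney inequality nor any of its relatives. It gives the explicit bound $N/\sqrt{2RS}$ for all layer dimensions, strides, and capacities, with recomputation allowed and with no additive loss. The constant is not claimed to be sharp.
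\end{abstract}

\section{Introduction}

An accelerator for convolutional neural networks (CNNs) can seldom hold a whole layer on chip. Inputs, weights, and partial sums (Psums) travel between a small on-chip memory and an off-chip DRAM, and this traffic can cost more energy than the arithmetic. A lower bound tells the designer how much of it is unavoidable.

Chen, Han, and Wang~\cite{chw} gave such a bound for the direct convolution algorithm in the red-blue pebble game. Their main result (Theorem~2 of~\cite{chw}) states that a layer with $N$ multiplications and sliding window reuse $R$ needs $\Omega(N/\sqrt{RS})$ transfers when the chip holds $S$ words. Demmel and Dinh~\cite{dd} had earlier obtained a bound of the same order for reorderings of the convolution loop nest.

The proofs known to us share one plan. They cut the computation into pieces that each touch $O(S)$ data, solve an extremal problem to bound the work in a piece, and count the pieces. We show that no cutting is needed. It is enough to ask, at each multiplication, how many weights and outputs of the current kernel are on chip. If there are many, few kernels fit on chip and the inputs are poorly reused. If there are few, the weights and outputs are poorly reused. Each statement becomes a short count. The contributions are as follows.
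\begin{itemize}
\item We give a self-contained proof of the main theorem of~\cite{chw} in the same model. Apart from counting, it uses only the inequality $\sum_{i=1}^{q} n_i^2\ge(\sum_{i=1}^{q} n_i)^2/q$.
\item The proof yields $Q\ge N/\sqrt{2RS}$ for the communication volume $Q$. There is no subtracted $O(S)$ term, so the layer need not be large relative to the chip.
\end{itemize}

The order of the bound is known, and segment arguments give a better leading constant~\cite{cddhh}. What is offered here is a simpler proof.

\section{Background}

\subsection{Convolutional Layers}\label{sec:layer}

We keep the notation of~\cite{chw}. A layer applies $C_O$ kernels of size $C_I\times H_K\times W_K$, with stride $D$, to $B$ images. Every image has $H_OW_O$ sliding windows, and every pair of a window and a kernel gives one output, their inner product. Each product of an input and a weight in such an inner product is a \emph{term}. Padding entries, if any, count as inputs. The number of terms is
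\begin{equation}
N=BW_OH_OC_OW_KH_KC_I .
\end{equation}
As in~\cite{chw}, we study the direct algorithm, which computes and adds these terms. Winograd and FFT methods are outside the model.

The \emph{reuse number} $R$ is the largest number of windows that contain one input. Windows start at multiples of $D$ along each axis, so
\begin{equation}\label{eq:R}
1\le R\le \lceil W_K/D\rceil\,\lceil H_K/D\rceil .
\end{equation}
Ref.~\cite{chw} evaluates the reuse number without rounding, as $R_0=W_KH_K/D^2$. We state the result for both quantities.

\subsection{Related Work}

Earlier proofs fall into two groups. The first uses the $S$-partition theorem of Hong and Kung~\cite{hk}. Ref.~\cite{chw} unfolds the layer into a matrix multiplication (MM), maximizes the number of terms over arrangements of blocks, and bounds the parts of an $S$-partition through dominator sets. Ref.~\cite{zxt} extends the partition method to multi-step algorithms, including direct and Winograd convolution.

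The second group follows Irony, Toledo, and Tiskin~\cite{itt}, who cut an MM execution into segments of equal communication and apply the Loomis--Whitney inequality~\cite{lw} to each. The shortest earlier proof for convolutions that we know, in Section~4.3 of~\cite{dd}, is of this kind. It splits the kernel indices by the stride, slices each segment, applies a H\"older--Brascamp--Lieb inequality to each slice, and optimizes over the slices. Ref.~\cite{cddhh} refines this to $2N/\sqrt{R_0S}-2S$ in the loop-nest model. A recent method for sparse MM~\cite{entropy} works with entropy inequalities, but it also starts from segments.

Several ingredients of our proof are borrowed. The ``stays'' below are essentially the periods of continuous residence that Ballard et al.~\cite{bdhs} count within a segment. Discarding useless computation and treating all Psums of an output as one object appear in Smith et al.~\cite{sllg}. That an arrival creates at most $S$ new on-chip pairs is the folklore argument for all-pairs computations. Charging two overlapping intervals to the later one is standard for interval graphs, and counting pairs by convexity is in the style of K\H{o}v\'ari, S\'os, and Tur\'an~\cite{kst}. We are not aware of an earlier proof that combines these ideas to dispense with both the segments and the geometric inequality.

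\subsection{Preliminary: Red-blue Pebble Game}

The layer is modeled by a directed acyclic graph whose source nodes are the inputs and the weights. Each term is a node whose predecessors are its input and its weight. The terms of an output are the leaves of an \emph{add tree}, of any shape, whose root holds that output. Different add trees are disjoint, and no edge leaves an add tree.

In the game of~\cite{hk}, red pebbles mark on-chip values and blue pebbles mark off-chip values. At the start, the only pebbles are blue ones on the sources. There are four moves.
\begin{itemize}
\item \emph{Load:} put a red pebble on a node that has a blue one.
\item \emph{Store:} put a blue pebble on a node that has a red one.
\item \emph{Compute:} put a red pebble on a non-source node whose predecessors all have red pebbles.
\item \emph{Delete:} remove a pebble.
\end{itemize}
A \emph{schedule} is a sequence of moves that never has more than $S$ red pebbles in use and ends with a blue pebble on every root. A node may be computed more than once. Loads and stores are called \emph{transfers}, and their number is the communication volume. We use only these rules, and no theorem about the game.

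\section{Layer-Wise Lower Bound of Off-Chip Communication}

\subsection{Relation Between Terms and Data}

An \emph{item} is an input, a weight, or an output, so every term involves three items. The \emph{family} of a kernel consists of its weights and all the outputs it produces, over the whole batch. The weight and the output of a term lie in the same family, which we call the family of the term. We need two properties of convolution.

\smallskip
\noindent$\bullet$ Property 1: a weight and an output share at most one term, since a weight occurs at most once in an inner product.

\noindent$\bullet$ Property 2: an input occurs in at most $R$ terms of any one family, namely one for each window that contains it.
\smallskip

A \emph{moment} of a schedule is the state just after a move. An input or a weight is \emph{on chip} when its node has a red pebble. An output is on chip when some node of its add tree, possibly a leaf, has a red pebble. Thus at most $S$ items are on chip at any moment. A \emph{stay} of an item is a maximal run of consecutive moments at which it is on chip. Stays of different items are counted separately.

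\subsection{Theoretical Derivation}

We first replace transfers by stays.

\begin{lemma}\label{lem:stay}
If some schedule makes $Q$ transfers, then some schedule has at most $Q$ stays.
\end{lemma}

\begin{proof}
Among the schedules with at most $Q$ transfers, take one with the fewest moves. A transfer leaves a red pebble on its node, so it falls in exactly one stay of the corresponding item. It therefore suffices to show that every stay contains a transfer of its own item.

A stay of an input or a weight begins with a load. Suppose that a stay of an output contains no transfer on its add tree. Omit all moves that place or remove red pebbles on this tree during the stay, including the move that ends the stay, if there is one. The tree has no red pebble just before or just after the stay, no blue pebble is affected, and no node outside the tree depends on it. What remains is a shorter schedule with the same transfers, a contradiction.
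\end{proof}

Fix a schedule with at most $Q$ stays. Every term $\tau$ is computed at least once, since otherwise the root above it could never be pebbled. Let $t(\tau)$ be the moment just after its first computation. All three items of $\tau$ are on chip at $t(\tau)$. The set that we count is
\[
\mathcal P=\{(\tau,y): \text{item $y$ of $\tau$'s family is on chip at $t(\tau)$}\}.
\]

\begin{lemma}\label{lem:upper}
$|\mathcal P|\le RSQ$.
\end{lemma}

\begin{proof}
Say that two items \emph{meet} if they are ever on chip together. When they first meet, one of them is beginning a stay and the other is among the at most $S$ items then on chip. Hence at most $SQ$ pairs of items meet.

If $(\tau,y)\in\mathcal P$, then the input $a$ of $\tau$ meets $y$. Given $a$ and $y$, the term $\tau$ involves $a$ and is a term of the family of $y$. By Property~2 there are at most $R$ choices for it.
\end{proof}

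\begin{lemma}\label{lem:lower}
$|\mathcal P|\ge N^2/(2Q)$.
\end{lemma}

\begin{proof}
At $t(\tau)$, the weight and the output of $\tau$ are each in a stay. Charge $\tau$ to whichever of these two stays began later, and call the item of the other stay the \emph{partner} of $\tau$.

Consider a stay $v$. Let $\tau_1,\dots,\tau_{n_v}$ be the terms charged to it, in increasing order of $t(\cdot)$, and let $y_1,\dots,y_{n_v}$ be their partners. These terms all involve the item of $v$, so they have the same family, and their partners are distinct by Property~1. The partner $y_j$ is on chip throughout the period from the beginning of $v$ to $t(\tau_j)$. This period contains $t(\tau_i)$ for every $i\le j$. Hence $(\tau_i,y_j)\in\mathcal P$ whenever $i\le j$, which gives at least $n_v^2/2$ pairs.

Each of the $N$ terms is charged once, and there are at most $Q$ stays. By the Cauchy--Schwarz inequality,
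\[
|\mathcal P|\ge\frac12\sum_v n_v^2\ge\frac{1}{2Q}\Big(\sum_v n_v\Big)^2=\frac{N^2}{2Q}.\qedhere
\]
\end{proof}

Comparing the two counts gives the main theorem.

\begin{theorem}\label{thm:main}
In the red-blue pebble game with on-chip capacity $S$, every schedule for the direct evaluation of a convolutional layer with reuse number $R$ has communication volume
\begin{equation}\label{eq:main}
Q\ \ge\ \frac{BW_OH_OC_OW_KH_KC_I}{\sqrt{2RS}}.
\end{equation}
In particular, with $R_0=W_KH_K/D^2$, we have $Q\ge N/\sqrt{2R_0S}$ if $D$ divides $W_K$ and $H_K$, and $Q\ge N/\sqrt{8R_0S}$ whenever $D\le\min(W_K,H_K)$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:stay}, \ref{lem:upper}, and~\ref{lem:lower} give $N^2/(2Q)\le RSQ$, which is~\eqref{eq:main}. By~\eqref{eq:R}, $R\le R_0$ in the first special case. In the second, $R\le4R_0$, because $\lceil x\rceil\le 2x$ for $x\ge1$.
\end{proof}

Inequality~\eqref{eq:main} is Theorem~2 of~\cite{chw} with an explicit constant, and it holds for every stride. The stride conditions concern only the substitution of $R_0$ for $R$, where some condition is unavoidable. For example, a $1\times1$ kernel has $R=1$ and can be evaluated with at most $3N$ transfers and constant $S$ at any stride, whereas $R_0=1/D^2$ tends to zero.

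The layer's index structure entered only through Properties~1 and~2. The bound $N/\sqrt{2RS}$ therefore also covers dilated kernels and layers in which some terms are skipped, with $N$ counting the remaining terms. With $R=1$ it gives the MM bound of~\cite{hk}. Moreover, replacing Lemma~\ref{lem:upper} by the trivial estimate $|\mathcal P|\le NS$ gives $Q\ge N/(2S)$, which has the order of the other memory-dependent bound of~\cite{dd}.

\section{Relation to the Communication-Optimal Dataflow}

The two counts also explain the tile shape chosen in~\cite{chw}. Consider a schedule with $Q$ transfers and at most $Q$ stays. Let $d=|\mathcal P|/N$ be the average number of on-chip items in the family of the term being computed. Lemmas~\ref{lem:upper} and~\ref{lem:lower} read
\begin{equation}
Q\ge \frac{Nd}{RS}\qquad\text{and}\qquad Q\ge\frac{N}{2d}.
\end{equation}
Such a schedule can have $Q=O(N/\sqrt{RS})$ only if $d=\Theta(\sqrt{RS})$.

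The dataflow of~\cite{chw} keeps $u$ Psums on chip for each of $z$ kernels, with $u\approx Rz$ and $uz\approx S$, so that indeed $u\approx\sqrt{RS}$. Ref.~\cite{chw} estimates its traffic at about $2N/\sqrt{RS}$ when the layer admits such tiles and the tile borders and output writes are negligible. This estimate is $2\sqrt2$ times the bound~\eqref{eq:main}.

\section{Conclusions}

The $\Omega(N/\sqrt{RS})$ bound for direct convolution in the red-blue pebble game follows from one chain of inequalities, $N^2/(2Q)\le|\mathcal P|\le RSQ$. The right side counts meetings between inputs and families, and the left side counts overlaps between weights and outputs. A segment proof in this model also has to account for discarded Psums, as Lemma~\ref{lem:stay} does. Its other steps are the partition, the extremal bound for one piece, and the correction for the last piece. These are all replaced by the two counts.

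\end{document}
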